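# Finite-Sample Credal Two-Sample Tests and Their Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A finitely generated credal set is the convex hull of several distributions, each known only through a sample. Chau et al. (2025) proposed kernel tests of specification, inclusion, equality and plausibility for such sets. Their guarantees are asymptotic, rest on regularity assumptions, and leave a vanishing fraction of the data for testing. We construct tests of the same four hypotheses that have level $\alpha$ at every sample size, for all distributions and any number of sources. The tests are computed by semidefinite programming and are minimax rate optimal in maximum mean discrepancy. For Sobolev densities and polynomially many sources, they also attain the minimax $L^2$ separation, which we determine up to constants outside one window and up to $\log^2 n$ inside it. When the smoothness $s$ exceeds half the dimension $d$, this rate has three regimes as the number of sources grows, and it saturates at exponent $(2s+d)/(4s+4d)$.

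## 1 Introduction

Evidence about a population often comes from several sources whose representativeness is unknown. An agency may monitor a pollutant at many stations without knowing how to weight them. Keeping every possible weighting gives a *credal set*. Its members describe aleatoric variation, and its extent describes the agency's epistemic uncertainty (Walley, 1991).

Chau et al. (2025) turned the comparison of two such sets into a testing problem. They estimate mixture weights from $n_e$ observations per source, then run a kernel permutation test on $n_t$ resampled observations. Their main theorem gives asymptotic Type I control if $n_t/n_e\to0$, and consistency against fixed alternatives. It assumes a fixed number of linearly independent sources, together with gradient conditions on the resampled statistic that they leave unverified.

Can a credal test be valid at a given sample size without these conditions? And how much power must be lost because the weights are unknown?

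**Our contributions.** Suppose there are $m$ sources in total, with $2n$ observations from each.

1. We give tests of all four hypotheses with level $\alpha$ for every $n$, every $m$ and all source distributions (Theorem 1). They split the data in half.
2. We prove a nonasymptotic power bound for bounded kernels (Theorem 2). It yields the separation $\sqrt{\log m/n}$ in maximum mean discrepancy, which is minimax optimal (Theorem 3).
3. For $s$-smooth densities in dimension $d$, and $m$ at most polynomial in $n$, the tests detect $L^2$ separation of order
$$\Big(\frac{\sqrt{\log m}}{n}\Big)^{\frac{2s}{4s+d}}+\sqrt{\frac{\min\{q,\ (n\log n)^{d/(2s+2d)}\}}{n}} .$$
Here $q$ is an effective number of sources, which depends on the hypothesis. Theorem 4 gives lower bounds that match up to constants, except in one window of $q$ where a factor $\log^2n$ remains.

Section 2 sets up the problem and Section 3 presents the tests and results. Section 4 covers related work and Section 5 discusses limitations. The proofs are in Appendix A.

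## 2 Preliminaries

Let $P_1,\dots,P_m$ be distributions on a measurable space $\mathcal X$, with $m=\ell+r$ and $\ell,r\ge1$. We call them *sources*. They need not be distinct. From source $a$ we observe $Z_{a,1},\dots,Z_{a,n}$ and $Z'_{a,1},\dots,Z'_{a,n}$, each with law $P_a$. All observations are independent.

### 2.1 Credal Sets and Credal Hypotheses

The two credal sets are
$$\mathcal C_X=\operatorname{conv}(P_1,\dots,P_\ell),\qquad \mathcal C_Y=\operatorname{conv}(P_{\ell+1},\dots,P_m).$$
For a seminorm on signed measures, write
$$\operatorname{Int}=\min_{P\in\mathcal C_X}\min_{Q\in\mathcal C_Y}\|P-Q\|,\qquad \operatorname{Inc}_{XY}=\max_{P\in\mathcal C_X}\min_{Q\in\mathcal C_Y}\|P-Q\|.$$
The table lists the hypotheses of Chau et al. (2025), the *discrepancy* that measures departure from each, and the number $q$ used in Theorem 4.

| Hypothesis | Null | Discrepancy | $q$ |
|---|---|---|---|
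| Specification ($\ell=1$) | $P_1\in\mathcal C_Y$ | $\operatorname{Int}$ | $r$ |
| Inclusion | $\mathcal C_X\subseteq\mathcal C_Y$ | $\operatorname{Inc}_{XY}$ | $r$ |
| Equality | $\mathcal C_X=\mathcal C_Y$ | $\max(\operatorname{Inc}_{XY},\operatorname{Inc}_{YX})$ | $\min(\ell,r)$ |
| Plausibility | $\mathcal C_X\cap\mathcal C_Y\ne\emptyset$ | $\operatorname{Int}$ | $\max(\ell,r)$ |

**Minimax separation.** Fix a hypothesis, error levels $\alpha,\beta\in(0,1)$, and a class containing all the sources. Consider those $\delta>0$ for which some test has Type I error at most $\alpha$ under every null in the class, and Type II error at most $\beta$ whenever the discrepancy is at least $\delta$. Their infimum is the minimax separation $\delta^*$.

### 2.2 Kernel Embeddings

Let $k$ be a measurable positive semidefinite kernel with a separable reproducing kernel Hilbert space $\mathcal H$. When $\kappa=\sup_xk(x,x)$ is finite, each distribution $P$ has an embedding $\mu_P=\int k(x,\cdot)\,dP(x)$. The maximum mean discrepancy (MMD) between $P$ and $Q$ is $\|\mu_P-\mu_Q\|_{\mathcal H}$ (Gretton et al., 2012). The kernel is *characteristic* if the embedding is injective. We write $\mu_a=\mu_{P_a}$.

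## 3 Finite-Sample Credal Tests

### 3.1 Credal Specification and Plausibility Hypotheses

Specification is plausibility with $\ell=1$, so one procedure covers both. We call it the *basic test*.

**The statistic.** Put $\sigma_a=1$ for $a\le\ell$ and $\sigma_a=-1$ for $a>\ell$. The primed observations define a map $F:\mathcal X\to\mathbb R^m$ by
$$F_b(x)=\frac{\sigma_b}{n}\sum_{i=1}^nk(Z'_{b,i},x).$$
The unprimed observations then give $m\times m$ matrices $A$ and, for $a\le\ell<b$, $\Sigma^{ab}$:
$$A_{ab}=\frac{\sigma_a}{n}\sum_{i=1}^nF_b(Z_{a,i}),\qquad
\Sigma^{ab}=\frac1n\sum_{i=1}^n\big(F(Z_{a,i})-F(Z_{b,i})\big)\big(F(Z_{a,i})-F(Z_{b,i})\big)^\top .$$

Let $e_X,e_Y\in\{0,1\}^m$ indicate the two families of sources. A *weight vector* is a vector $w\ge0$ with $e_X^\top w=e_Y^\top w=1$. It selects one mixture from each credal set, and $w^\top Aw$ is unbiased for their squared MMD. This quadratic form need not be convex. We therefore relax $ww^\top$ to an element of the compact convex set
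$$\mathcal W=\{W\succeq0:\ W_{ab}\ge0\text{ for all }a,b,\ \ e_X^\top We_X=e_X^\top We_Y=e_Y^\top We_Y=1\}.$$
With $\langle\cdot,\cdot\rangle$ the entrywise inner product of matrices, define
$$T=\min_{a\le\ell<b}\ \min_{W\in\mathcal W}\ \frac{n\,\langle A,W\rangle_+^2}{\langle\Sigma^{ab},W\rangle}.$$
We set $0/0=0$, and $x/0=\infty$ for $x>0$. Then $x_+^2/y=\sup_{t\ge0}(2tx-t^2y)$ is convex and lower semicontinuous on $\mathbb R\times[0,\infty)$. The minimum is therefore attained.

> **Basic test.** Reject if $T>\tau$, where $\tau=2\log(e/\alpha)$.

**Computation.** The test fails to reject exactly when, for some $a\le\ell<b$, there are $W\in\mathcal W$ and $y\ge\langle A,W\rangle$ with
$$\begin{pmatrix}\langle\Sigma^{ab},W\rangle&y\\ y&\tau/n\end{pmatrix}\succeq0 .$$
It is thus decided by $\ell r$ semidefinite programs of size polynomial in $m$.

**Theorem 1 (Validity).** *For every $n,\ell,r\ge1$, every kernel, bounded or not, and all sources with $\mathcal C_X\cap\mathcal C_Y\neq\emptyset$,*
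$$\mathbb P(T>\tau)\le\alpha.$$

The idea is to compare $T$ with an oracle that knows null weights. The oracle can draw from the two equal mixtures and form a self-normalised sum of symmetric variables. By convexity, $T$ is at most the conditional expectation of the oracle's statistic given the data. The weights are never estimated, so they need not be identifiable or interior.

To state the power bound, let $k$ be bounded, and let $v$ and $h$ satisfy
$$\int f^2\,dP_a\le v\|f\|_{\mathcal H}^2,\qquad \iint k^2\,dP_a\,dP_b\le h^2\qquad\text{for all }f\in\mathcal H\text{ and }a,b\le m.$$
Put
$$L=\log\frac{em}{\alpha\beta},\qquad \bar L=L+\log n,\qquad \bar v=v+\frac{\kappa\bar L}{n}.$$
For a finite-dimensional subspace $V\subseteq\mathcal H$, let $\omega=\max_a\operatorname{dist}(\mu_a,V)$ and
$$\Gamma(V)=\frac{h\sqrt L+v(L+\dim V)}{n}+\omega\sqrt{\frac{\bar vL}{n}}+\sqrt{\kappa\bar v}\,\Big(\frac{\bar L}{n}\Big)^{3/2}.$$

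**Theorem 2 (Power).** *Let $\varepsilon$ be the value of $\operatorname{Int}$ in MMD. There is a universal constant $C$ such that the basic test rejects with probability at least $1-\beta$ whenever*
$$\varepsilon^2>C\min\Big\{\frac{\kappa L}{n},\ \inf_V\Gamma(V)\Big\}.$$

The test does not use $v$, $h$ or $V$. It adapts to the variances and to how well a low-dimensional space approximates the sources. For a characteristic kernel, compactness gives $\varepsilon>0$ under every alternative, so the test is consistent.

### 3.2 Credal Inclusion and Equality Hypotheses

We use the reduction of Chau et al. (2025). For inclusion, test each source of $\mathcal C_X$ against $\mathcal C_Y$ with the basic test at level $\alpha/\ell$. For equality, test each of the $m$ sources against the opposite credal set at level $\alpha/m$. Reject if any of these tests rejects. Theorem 1 and a union bound give level $\alpha$.

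Distance to a convex set is a convex function, so $\operatorname{Inc}$ is attained at a source. One of the basic tests therefore compares two sets whose distance equals the discrepancy. Theorem 2 applies to that test, with $L$ at most doubled.

### 3.3 Minimax Optimality

From now on $\alpha$ and $\beta$ are fixed, with $\alpha+\beta\le1/2$.

**Theorem 3 (MMD rate).** *Let $k$ be bounded and nonconstant, let the sources be arbitrary, and suppose $\log m\le n$. For each of the four hypotheses, the minimax separation in MMD satisfies*
$$\delta^*\asymp\sqrt{\log m/n},$$
*and the tests above attain it. The constants depend only on $k,\alpha,\beta$.*

A vanishing test fraction cannot give this rate. For $\ell=r=1$, the procedure of Chau et al. (2025) is a two-sample test on $n_t=o(n)$ observations per source. By Theorem 3, it needs separation of order at least $n_t^{-1/2}$.

Unknown weights cost more when separation is measured in $L^2$. On the torus $[0,1)^d$, let $\|g\|_s^2=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^s|\hat g(\nu)|^2$. For $s>0$ and $M\ge2$, let $\mathcal S$ be the class of densities $p$ with $\|p\|_\infty\le M$ and $\|p\|_s\le M$. With $q$ as in the table, define
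$$\psi_0=\Big(\frac{\sqrt{\log m}}{n}\Big)^{\frac{2s}{4s+d}},\qquad q_n=(n\log n)^{\frac{d}{2s+2d}},\qquad \psi_1=\sqrt{\frac{\min(q,q_n)}{n}},\qquad\psi=\psi_0+\psi_1 .$$
We use the periodic Gaussian kernel
$$k_t(x,y)=\sum_{\nu\in\mathbb Z^d}e^{-t^2|\nu|^2}\cos\big(2\pi\nu\cdot(x-y)\big).$$

**Theorem 4 (Sobolev rate).** *Fix $\zeta,\gamma>0$. Suppose $m\le n^\zeta$ and $n$ is sufficiently large. For each of the four hypotheses, with sources in $\mathcal S$ and discrepancy measured in $L^2$, the following hold.*

1. *The tests above, with kernel $k_t$ and $t=\psi_0^{1/s}$, have power at least $1-\beta$ whenever the discrepancy is at least $C\psi$.*
2. *We have $\delta^*\ge c\psi$ if $s\le d/2$, or $q\le n^{d/(4s+d)}$, or $q\ge n^{d/(2s+2d)+\gamma}$.*
3. *In all cases, $\delta^*\ge c\,(\psi_0+\psi_1/\log^2n)$.*

*The constants $c,C>0$ and the threshold for $n$ depend only on $s,d,M,\zeta,\gamma,\alpha,\beta$.*

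The lower bounds hold even for tests that are only valid over $\mathcal S$. Our tests are valid for all distributions.

For $s\le d/2$, polynomially many sources cost only a logarithmic factor. For $s>d/2$ there are three regimes, shown here without logarithms.

| Effective number of sources | Minimax separation |
|---|---|
| $q\le n^{d/(4s+d)}$ | $n^{-2s/(4s+d)}$ |
| $n^{d/(4s+d)}\le q\le n^{d/(2s+2d)}$ | $\sqrt{q/n}$ |
| $q\ge n^{d/(2s+2d)}$ | $n^{-(2s+d)/(4s+4d)}$ |

The first is the rate for comparing two precise distributions. The last lies strictly between that rate and the density estimation rate $n^{-s/(2s+d)}$. Since $q$ depends on the hypothesis, equality can be polynomially easier to test than plausibility with the same numbers of sources.

If $s$ is unknown, apply a Bonferroni correction over $t=2^{-j}$, $0\le j\le2\log_2n+1$. The level is still $\alpha$, and part 1 holds with $\log m+\log\log n$ in place of $\log m$ in $\psi_0$.

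## 4 Related Work

The closest work is Chau et al. (2025), from which we take the hypotheses, the discrepancies and the idea of resampling from mixtures. Here resampling appears only in a proof. Their plausibility theorem additionally assumes that a Schur complement of the Gram matrix of embeddings is positive definite (their Assumption 4). Its quadratic form at $\lambda$ is the squared distance from $\sum_{a\le\ell}\lambda_a\mu_a$ to the span of $\mu_{\ell+1},\dots,\mu_m$. This vanishes at any null weight, so the assumption excludes the plausibility null. Theorem 1 covers that null in full.

Key et al. (2021) and Brück et al. (2023) study kernel tests with estimated parameters. Bai et al. (2026) test the solvability of linear systems with estimated coefficients in growing dimension. These guarantees are asymptotic. Aliakbarpour et al. (2019) find the optimal sample complexity of testing whether a discrete distribution is a mixture of two sampled ones, also by optimising a quadratic statistic over the weight.

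Our statistic builds on the cross-MMD of Shekhar et al. (2022) and the cross U-statistics of Kim and Ramdas (2024). Tail bounds for self-normalised symmetric sums are classical (Efron, 1969). So is the loss of a factor $e$ when an exponential tail passes through a convex comparison (see Panchenko, 2003). The set $\mathcal W$ is a doubly nonnegative relaxation of the kind used for quadratic programs over a simplex (Bomze and de Klerk, 2002).

For two precise distributions, Gaussian kernel tests attain the Sobolev rate (Li and Yuan, 2024; Schrab et al., 2023). Logarithmic dependence on the number of samples being compared occurs in Ingster and Lepski (2003) and Kim (2021). Adding an estimation term to a detection rate is a known way to treat composite nulls (Gayraud and Pouet, 2005). Our term $\psi_1$ is related to convex aggregation (Rigollet and Tsybakov, 2007), and its limiting exponent is familiar from the entropy of convex hulls (Ball and Pajor, 1990). The proof of Theorem 4(3) adapts the orthant priors of Juditsky and Nemirovski (2002) and Blanchard et al. (2018). To remove the logarithmic loss for large $q$, we replace the orthant by a cone over a binary code. We know of no earlier minimax analysis of the four credal problems over smooth densities.

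## 5 Discussion

All four credal hypotheses can be tested with finite-sample validity for arbitrary sources, at optimal or nearly optimal rates. These guarantees concern a new test. They do not show that the permutation test of Chau et al. (2025) is valid in finite samples.

Our calibration is conservative: at $\alpha=0.05$ the threshold $\sqrt\tau$ is about $2.83$, against the Gaussian quantile $1.64$. We have run no experiments and make no claim about relative power at moderate sample sizes.

**Future work.** The factor $\log^2n$ in the middle regime of Theorem 4 remains open. Unequal samples can be truncated to a common size without affecting validity, but we have not determined the optimal rates for unbalanced designs.

## Appendix A: Proofs

### A.1 Proof for Theorem 1

Choose a weight vector $w$ with $\sum_{a\le\ell}w_aP_a=\sum_{b>\ell}w_bP_b=:P$, and let $f=w^\top F$. For $i\le n$, draw labels $I_i\le\ell$ and $J_i>\ell$ from the two blocks of $w$, independently of each other and of the data. Set
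$$D_i=f(Z_{I_i,i})-f(Z_{J_i,i}),\qquad S=\frac{(\sum_iD_i)_+^2}{\sum_iD_i^2}.$$

Given the primed data, $f$ is fixed and the $2n$ selected observations are i.i.d. from $P$. The $D_i$ are then independent and symmetric. Conditioning also on the $|D_i|$ and applying Hoeffding's inequality to their signs gives
$$\mathbb P(S>y)\le e^{-y/2}\qquad(y\ge0).$$

Now average over the labels only:
$$\mathbb E\Big[\sum_iD_i\,\Big|\,\text{data}\Big]=n\,w^\top Aw,$$
$$\mathbb E\Big[\sum_iD_i^2\,\Big|\,\text{data}\Big]=n\sum_{a\le\ell<b}w_aw_b\,w^\top\Sigma^{ab}w\le n\max_{a\le\ell<b}w^\top\Sigma^{ab}w .$$
The matrix $ww^\top$ lies in $\mathcal W$, and $x_+^2/y$ is jointly convex and nonincreasing in $y$. Jensen's inequality therefore gives $T\le\mathbb E[S\mid\text{data}]$. Since $\tau\ge2$, a second application of Jensen's inequality yields
$$2\,\mathbb P(T>\tau)\le\mathbb E(T-\tau+2)_+\le\mathbb E(S-\tau+2)_+\le\int_{\tau-2}^\infty e^{-y/2}\,dy=2\alpha.\qquad\square$$

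### A.2 Proof for Theorem 2

Implied constants in this subsection are universal. We use two standard inequalities.

**(B)** (Bousquet, 2002, applied to the unit ball.) Let $Y,Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $\|Y\|\le R$ and $\mathbb E\langle Y,g\rangle^2\le\varsigma^2$ for all unit vectors $g$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\Big\|\frac1n\sum_iY_i-\mathbb EY\Big\|\lesssim\sqrt{\frac{\mathbb E\|Y\|^2}{n}}+\varsigma\sqrt{\frac xn}+\frac{Rx}{n}.$$

**(M)** (Tropp, 2012, Theorem 1.1.) Let $Y_i$ be independent positive semidefinite matrices of order at most $m$ and norm at most $R$. With probability at least $1-me^{-x}$,
$$\Big\|\sum_iY_i\Big\|\le e^2\Big\|\sum_i\mathbb EY_i\Big\|+Rx.$$

**The relaxation preserves the separation.** Fix $W\in\mathcal W$. For $f,g\in\mathcal H^m$, define
$$[f,g]=\sum_{a,b}\sigma_a\sigma_bW_{ab}\langle f_a,g_b\rangle .$$
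This is a symmetric positive semidefinite bilinear form. The entries of $W$ are nonnegative and sum to 4, so
$$|[f,g]|\le4\max_{a,b}|\langle f_a,g_b\rangle|.\tag{1}$$

Since $(e_X-e_Y)^\top W(e_X-e_Y)=0$, we have $We_X=We_Y$. Call this vector $w$. It is a weight vector. By Cauchy–Schwarz, $(y^\top w)^2=(y^\top We_X)^2\le y^\top Wy$ for all $y$, so $W\succeq ww^\top$. Hence, with $\mu=(\mu_a)_{a\le m}$,
$$u:=[\mu,\mu]^{1/2}\ge\Big\|\sum_a\sigma_aw_a\mu_a\Big\|\ge\varepsilon.\tag{2}$$

**A deterministic condition for rejection.** Let $\xi_a=\frac1n\sum_ik(Z_{a,i},\cdot)-\mu_a$, and define $\xi_a'$ likewise from the primed data. Let $\Pi$ be the projection onto a closed subspace $V$, let $\Pi^\perp=I-\Pi$, and let $U=\operatorname{span}(\mu_1,\dots,\mu_m)$. Define
$$\begin{aligned}
E_1&=\max_a\max\{\|\Pi\xi_a\|,\|\Pi\xi'_a\|\},\\
E_2&=\max_{a,b}\max\{|\langle\xi_a,\Pi^\perp\mu_b\rangle|,|\langle\xi'_a,\Pi^\perp\mu_b\rangle|\},\\
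E_3&=\max_{a,b}|\langle\xi_a,\xi_b'\rangle|,\\
E_4&=\max_{a,b}\frac1n\sum_i\xi_b'(Z_{a,i})^2,\\
E_5&=\max_a\sup_{f\in U,\ \|f\|\le1}\frac1n\sum_if(Z_{a,i})^2 .
\end{aligned}$$
None of these depends on $W$.

We have $\langle A,W\rangle=[\mu+\xi,\mu+\xi']$ and $[\xi,\mu]=[\Pi\xi,\mu]+[\xi,\Pi^\perp\mu]$, and the same decomposition holds for $\xi'$. Cauchy–Schwarz and (1) give
$$\langle A,W\rangle\ge u^2-4uE_1-8E_2-4E_3.\tag{3}$$

Next write $F=\Phi+\Xi$, with $\Phi_b=\sigma_b\mu_b$ and $\Xi_b=\sigma_b\xi'_b$. Decompose $W=\sum_jy^j(y^j)^\top$ and put $f_j=\sum_b\sigma_by^j_b\mu_b\in U$. Then $\Phi^\top W\Phi=\sum_jf_j^2$ and $\sum_j\|f_j\|^2=u^2$. The average of $\Phi^\top W\Phi$ over any unprimed sample is therefore at most $E_5u^2$. By Cauchy–Schwarz, the average of $\Xi^\top W\Xi$ is at most $4E_4$. Using $(x+y)^\top W(x+y)\le2x^\top Wx+2y^\top Wy$ twice, we get
$$\langle\Sigma^{ab},W\rangle\le8E_5u^2+32E_4.\tag{4}$$

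Let
$$\mathcal E=E_1^2+E_2+E_3+\sqrt{\tau E_4/n}+\tau E_5/n.$$
By (3) and (4),
$$\langle A,W\rangle-\sqrt{\tau\langle\Sigma^{ab},W\rangle/n}\ \ge\ u^2-7u\sqrt{\mathcal E}-8\mathcal E=(u-8\sqrt{\mathcal E})(u+\sqrt{\mathcal E}).$$
By (2), the test rejects whenever $\varepsilon^2>64\mathcal E$. It remains to bound $\mathcal E$.

Note that $\tau\le2L$. Below, $x$ is a sufficiently large constant multiple of $L$. The exceptional events then have total probability $O(m^2e^{-x})$, which is at most $\beta$.

**The bound $\kappa L/n$.** Since $\varepsilon^2\le4\kappa$, we may assume $L\le n$. Take $V=\mathcal H$. Then $E_2=0$, $E_3\le E_1^2$, $E_4\le\kappa E_1^2$ and $E_5\le\kappa$. Inequality (B) gives $E_1^2\lesssim\kappa L/n$. Hence $\mathcal E\lesssim\kappa L/n$.

**The bound $\Gamma(V)$.** Let $V$ be finite-dimensional. Since $\bar v\ge\kappa\bar L/n$, we have $\bar vL/n\le\Gamma(V)$.

For $Z\sim P_a$, the vector $Y=\Pi k(Z,\cdot)$ has $\mathbb E\|Y\|^2\le v\dim V$, $\varsigma^2\le v$ and $R\le\sqrt\kappa$. The scalar $(\Pi^\perp\mu_b)(Z)$ has second moment at most $v\omega^2$ and is bounded by $\sqrt\kappa\,\omega$. So (B) gives
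$$E_1^2\lesssim\frac{v\dim V+\bar vL}{n},\qquad E_2\lesssim\omega\sqrt{\frac{\bar vL}{n}}.$$
The quadratic forms $f\mapsto f(Z_{a,i})^2$ on $U$ have norm at most $\kappa$, and their expectations have norm at most $v$. So (M) gives $E_5\lesssim\bar v$.

For $E_3$ and $E_4$, fix $a,b$ and put $g=\xi_b'$. The natural map $\iota:\mathcal H\to L^2(P_a)$ has norm at most $\sqrt v$. The vector $Y=\iota k(Z'_{b,1},\cdot)$ thus satisfies $\|Y\|\le\sqrt{v\kappa}$ and $\mathbb E\|Y\|^2\le h^2$. For a unit vector $\phi\in L^2(P_a)$,
$$\mathbb E\langle Y,\phi\rangle^2=\int(\iota^*\phi)^2\,dP_b\le v\|\iota^*\phi\|_{\mathcal H}^2\le v^2 .$$
By (B), with probability at least $1-e^{-x}$,
$$\|g\|_{L^2(P_a)}\le N:=C_1\Big(\frac h{\sqrt n}+v\sqrt{\frac Ln}+\frac{\sqrt{v\kappa}\,L}{n}\Big).$$

For fixed $z$, the variable $k(Z'_{b,1},z)$ has second moment at most $v\kappa$ and is bounded by $\kappa$. Applying (B) with $x+\log n$ gives
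$$\mathbb P(|g(z)|>H)\le e^{-x}/n,\qquad H:=C_2\sqrt{\kappa\bar v\bar L/n}.$$
The function $g$ is independent of the unprimed data. By a union bound, Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-x}$ we have both
$$\max_i|g(Z_{a,i})|\le H\qquad\text{and}\qquad P_a(|g|>H)\le1/n .$$

Let $\tilde g=g\,\mathbf 1\{|g|\le H\}$. On these events, $g=\tilde g$ at every $Z_{a,i}$, and $|\int(g-\tilde g)\,dP_a|\le N/\sqrt n$. Condition on $g$ and apply (B) to $\tilde g(Z_{a,i})$ and to $\tilde g(Z_{a,i})^2$. Outside a further event of probability $2e^{-x}$,
$$|\langle\xi_a,g\rangle|=\Big|\frac1n\sum_ig(Z_{a,i})-\int g\,dP_a\Big|\lesssim N\sqrt{\frac Ln}+\frac{HL}{n},$$
$$\frac1n\sum_ig(Z_{a,i})^2\lesssim N^2+\frac{H^2L}{n}.$$
A union bound over $a,b$ gives
$$E_3+\sqrt{\tau E_4/n}\lesssim N\sqrt{L/n}+HL/n\lesssim\Gamma(V).$$
Hence $\mathcal E\lesssim\Gamma(V)$ with probability at least $1-\beta$. $\square$

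### A.3 Proof for Theorem 3

The upper bound follows from Theorem 2 and Section 3.2.

All our lower bounds use the following principle. Take one prior supported on the null, and another under which the discrepancy is at least $\delta$ with probability at least $7/8$. If the induced laws of the data are within total variation $1/4$, then $\delta^*\ge\delta$. Otherwise some test would give $7/8-\beta\le\alpha+1/4$, contradicting $\alpha+\beta\le1/2$. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and $m^y-1\le ym$ for $0\le y\le1$.

Plausibility and equality are symmetric in the two families. It therefore suffices to treat two cases.

- **Case I:** specification, inclusion or plausibility, with $r\ge\ell$.
- **Case II:** inclusion or equality, with $\ell\ge r$.

As $k$ is nonconstant, there are $x_0,x_1$ with $k(x_0,\cdot)\ne k(x_1,\cdot)$. Let $Q_\theta$ put mass $(1+\theta)/2$ on $x_1$ and the rest on $x_0$, where $\theta^2=\log m/(16n)$. The MMD between $Q_\theta$ and $Q_0$ is a positive constant times $\theta$.

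In Case I, let every source of $\mathcal C_X$ be $Q_\theta$. Under the alternative, every source of $\mathcal C_Y$ is $Q_0$. Under the null, one of them, chosen uniformly, is replaced by $Q_\theta$.

In Case II, all sources are $Q_0$ under the null. Under the alternative, a uniformly chosen source of $\mathcal C_X$ is replaced by $Q_\theta$.

In both cases, the $\chi^2$ divergence of the mixture from the unperturbed law is
$$\frac{(1+\theta^2)^{2n}-1}{\max(\ell,r)}\le\frac{m^{1/8}-1}{m/2}\le\frac14.\qquad\square$$

### A.4 Proof for Theorem 4: Upper Bound

Put $D=t^{-d}$. Then $\psi_0^2=t^{2s}=\sqrt{D\log m}/n$, and $n^{c}\le D\le n^{2-c}$ for some $c>0$. Also $L\asymp\log m$ and $\bar L\lesssim\log n$.

The Fourier multipliers of $k_t$ are at most 1, so $\|f\|_2\le\|f\|_{\mathcal H}$ and we may take $v=M$. Summing the multipliers and their squares gives $\kappa\lesssim D$ and $h^2\lesssim D$. Therefore
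$$\frac{h\sqrt L+vL}{n}+\sqrt{\kappa\bar v}\Big(\frac{\bar L}{n}\Big)^{3/2}\lesssim\psi_0^2+\frac{\sqrt D}{n}\Big(\frac{\log^{3/2}n}{\sqrt n}+\frac{\sqrt D\log^2n}{n}\Big)\lesssim\psi_0^2 .$$
In particular, $\bar vL/n\lesssim\psi_0^2$.

For a signed density $g$ we have $\|\mu_g\|_{\mathcal H}^2=\sum_\nu e^{-t^2|\nu|^2}|\hat g(\nu)|^2$. Splitting this sum at $|\nu|=1/t$ gives
$$e^{-1}\big(\|g\|_2^2-t^{2s}\|g\|_s^2\big)\le\|\mu_g\|_{\mathcal H}^2\le\|g\|_2^2.\tag{5}$$

Let $\delta$ be the $L^2$ discrepancy. As in Section 3.2, one of the basic tests compares two sets at $L^2$ distance $\delta$. Since $\mathcal S$ is convex, (5) shows that their MMD distance satisfies
$$\varepsilon^2\ge e^{-1}(\delta^2-4M^2\psi_0^2).\tag{6}$$
We apply Theorem 2 to this test with two choices of $V$.

**The span of the sources.** For specification, inclusion and plausibility, let $V$ be spanned by the embeddings entering this basic test. Then $\dim V\le2q$ and $\omega=0$. For equality, let $V$ be spanned by the embeddings of the smaller of the two original families. Then $\dim V\le q$. Every source is within $L^2$ distance $\delta$ of that family's hull, so $\omega\le\delta$ by (5). In all cases,
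$$\Gamma(V)\lesssim\psi_0^2+q/n+\delta\psi_0.$$

**Low frequencies.** Let $V$ consist of the trigonometric polynomials with frequencies $|\nu|\le q_n^{1/d}$. Then $\dim V\lesssim q_n$ and $\omega\le Mq_n^{-s/d}$. Since $q_n^{1+s/d}=\sqrt{n\log n}$,
$$\omega\sqrt{\frac{\bar vL}{n}}\lesssim q_n^{-s/d}\Big(\sqrt{\frac{\log n}{n}}+\frac{\sqrt D\log n}{n}\Big)\lesssim\frac{q_n}{n}+\psi_0^2 .$$
Thus $\Gamma(V)\lesssim\psi_0^2+q_n/n$.

Together these give $\inf_V\Gamma(V)\lesssim\psi^2+\delta\psi$. By (6), Theorem 2 applies once $\delta\ge C\psi$.

For unknown $s$, the Bonferroni correction makes $L\asymp\log m+\log\log n$, which is still $O(\log n)$. The grid contains the corresponding bandwidth up to a factor 2, and the same calculation applies. $\square$

### A.5 Proof for Theorem 4: Lower Bounds

**Poissonisation.** Give each source an independent Poisson number of observations with mean $4n$. With probability at least $1-me^{-n/2}$, every source has at least $2n$ observations. This event has the same probability for all sources, and on it we can extract the original experiment. So it suffices to bound the total variation by $1/8$ in the Poisson model.

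Let $\mathbb E_*$ refer to one Poisson sample from the uniform density. If $\int g=0$ and $|g|\le1/2$, the density $1+g$ has likelihood ratio $\Lambda_g=\prod_x(1+g(x))$, the product running over the sample. The Poisson exponential formula gives
$$\mathbb E_*\Lambda_g\Lambda_{g'}=\exp\big(4n\langle g,g'\rangle_{L^2}\big).\tag{7}$$

**Bumps.** Fix a nonzero smooth function with mean zero and compact support in $(0,1)^d$. For any $J\ge1$, place rescaled copies $\phi_1,\dots,\phi_J$, each of unit $L^2$ norm, on disjoint cubes of side $1/(2\lceil J^{1/d}\rceil)$ in $[0,\frac12]^d$. Then
$$\Big\|\sum_j\theta_j\phi_j\Big\|_s\lesssim J^{s/d}|\theta|_2,\qquad\Big\|\sum_j\theta_j\phi_j\Big\|_\infty\lesssim\sqrt J\,|\theta|_\infty.\tag{8}$$
For integer $s$, the first bound follows from scaling and disjointness of the supports. For other $s$ it follows by Hölder's inequality on the Fourier coefficients. If both right-hand sides are below a small constant, then $1+\sum_j\theta_j\phi_j$ lies in $\mathcal S$ and takes values in $[\frac12,\frac32]$.

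**From specification to the other hypotheses.** Our specification priors consist of such densities. We call $P_1$ the *target*. The priors extend as follows.

- For inclusion, add $\ell-1$ uniform densities to the first family. This preserves the null provided $\mathcal C_Y$ contains the uniform density, and it does not reduce the discrepancy.
- For plausibility, let $\phi_*$ be a unit bump in $[\frac12,1]^d$. Add $\ell-1$ copies of $1+c_*\phi_*$ to the first family, with $c_*>0$ a small constant. This preserves the null. Suppose the target is at distance $\delta$ from $\mathcal C_Y$. All the original densities are orthogonal to $\phi_*$, and any two of our densities are within $L^2$ distance 1. A mixture with weight $y$ on the new density is therefore at distance at least $\max(c_*y,\delta-y)\ge c_*\delta/2$ from $\mathcal C_Y$.
- For equality, suppose $\mathcal C_Y$ has at most $\min(\ell,r)-1$ distinct sources, all nonrandom and common to both priors. Let the first family consist of these sources and the target, with repetitions of the former as needed.

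In each case the added samples have a fixed law, so the total variation is unchanged.

**Proposition 5.** *For each hypothesis, $\delta^*\gtrsim\psi_0$.*

*Proof.* Let $J=\lceil D\rceil$, with $D$ as in Section A.4, and let $\delta=c\psi_0$. For $z$ uniform on $\{\pm1\}^J$, put $g_z=\delta J^{-1/2}\sum_jz_j\phi_j$. By (8), $1+g_z\in\mathcal S$ for small $c$. Put $\rho=4n\delta^2/J$. Then $J\rho^2\le16c^4\log m$, and $\rho\le1$ for large $n$. We use the two cases of Section A.3.

In Case II, all sources are uniform under the null. Under the alternative, a uniformly chosen source of $\mathcal C_X$ has density $1+g_z$. By (7), $\chi^2=(\cosh^J\rho-1)/\ell\lesssim c^4$.

In Case I it suffices to treat specification. The target has density $1+g_z$ under both priors. Under the alternative, all $r$ other sources are uniform. Under the null, one of them, chosen uniformly, equals the target. If $\ell>1$ then $r>1$, so a uniform source remains and the extension to inclusion applies.

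Given the target's sample, the $z_j$ are independent with means
$$\pi_j=\frac{\Lambda_+-\Lambda_-}{\Lambda_++\Lambda_-},\qquad\Lambda_\pm=\Lambda_{\pm\delta\phi_j/\sqrt J}.$$
The $\pi_j$ are themselves independent. Using $|\sqrt y-1|\le|y-1|$ and (7),
$$\mathbb E\pi_j^2=\mathbb E_*\frac{(\Lambda_+-\Lambda_-)^2}{2(\Lambda_++\Lambda_-)}\le\mathbb E_*\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le4(e^\rho-1)\le7\rho .$$

The likelihood ratio of the null to the alternative is an average of $r$ terms. Each is the posterior mean over $z$ of $\Lambda_{g_z}$, evaluated on one of the other samples. Under the alternative and given the target's sample, these terms are i.i.d. with mean 1. By (7), their second moment is $\prod_j(\cosh\rho+\pi_j^2\sinh\rho)$. Hence
$$\chi^2\le\frac{(\cosh\rho+7\rho\sinh\rho)^J-1}{r}\le\frac{e^{10J\rho^2}-1}{r}\lesssim c^4 .$$
Taking $c$ small completes both cases. $\square$

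The term $\psi_1$ comes from many independent copies of a small testing problem whose null is a cone.

**Proposition 6.** *Let $s>d/2$ and fix $c_1>0$. Let $\mathcal G$ be a finite subset of the unit ball of $\mathbb R^{d_0}$. Let $\nu_0,\nu_1$ be distributions on that ball whose moments agree up to degree $K\ge c_1\log n$, with $\nu_0$ supported on $\operatorname{conv}(\mathcal G\cup\{0\})$. Put*
$$\Delta^2=\int\operatorname{dist}(\theta,\operatorname{cone}\mathcal G)^2\,d\nu_1(\theta).$$
*Suppose an integer $B$ satisfies*
$$B|\mathcal G|+2\le q,\qquad B(Bd_0)^{s/d}\le\sqrt{n/\log n},\qquad B\Delta^2\ge32 .$$
*Then $(\delta^*)^2\gtrsim B\Delta^2\log n/n$ for each hypothesis, with a constant that may depend on $c_1$.*

*Proof.* For plausibility, assume $r\ge\ell$ by symmetry. By the extensions above, it suffices to construct specification priors.

Arrange $J=Bd_0$ bumps $\phi_{ij}$ in $B$ blocks of size $d_0$. Let $\rho=c_2\log n$ with $c_2$ small, and put
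$$g_i(\theta)=\sqrt{\frac{\rho}{4n}}\sum_{j\le d_0}\theta_j\phi_{ij}.$$
The sources of $\mathcal C_Y$ are the densities $1+Bg_i(y)$, for $i\le B$ and $y\in\mathcal G$, with the remaining places filled by the uniform density. The target is $1+\sum_ig_i(\theta^i)$. The $\theta^i$ are i.i.d. from $\nu_0$ under the null and from $\nu_1$ under the alternative.

All these densities have coefficient vectors of norm at most $B\sqrt{\rho/(4n)}$. Since $\sqrt J\le J^{s/d}$, (8) and the second condition on $B$ place them in $\mathcal S$ for small $c_2$.

Under $\nu_0$, the target is the average of the $B$ densities $1+Bg_i(\theta^i)$, each of which lies in $\mathcal C_Y$. So the null holds.

Every member of $\mathcal C_Y$ has the form $1+\sum_ig_i(y^i)$ with $y^i\in\operatorname{cone}\mathcal G$. The squared distance of the target from $\mathcal C_Y$ is therefore at least
$$\frac{\rho}{4n}\sum_{i\le B}\operatorname{dist}(\theta^i,\operatorname{cone}\mathcal G)^2 .$$
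Under $\nu_1$, the summands lie in $[0,1]$ and have mean $\Delta^2$. By Chebyshev's inequality, their sum is at least $B\Delta^2/2$ with probability at least $1-4/(B\Delta^2)\ge7/8$.

Finally, let $\nu=\nu_1-\nu_0$. Cauchy–Schwarz, (7) and the matching moments bound the total variation in one block:
$$4\,\mathrm{TV}^2\le\iint e^{\rho\langle\theta,\theta'\rangle}\,d\nu(\theta)\,d\nu(\theta')\le4\sum_{j\ge K}\frac{\rho^j}{j!}\le4\Big(\frac{e\rho}{K}\Big)^K.$$
The last step holds for $\rho\le K$. If $c_2$ is small in terms of $c_1$, then $\mathrm{TV}\le n^{-2}$ in each block. The $B\le n$ blocks are independent, so the overall total variation is at most $1/n$. $\square$

**When $\psi_0$ dominates.** If $q\le n^{d/(4s+d)}$, then $\psi_1\lesssim\psi_0$. If $q$ is larger, then $\log m\asymp\log n$, and for $s\le d/2$,
$$n\psi_0^2\asymp n^{\frac d{4s+d}}(\log n)^{\frac{2s}{4s+d}}\gtrsim q_n .$$
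Proposition 5 settles both situations. We may now assume $s>d/2$ and $q>n^{d/(4s+d)}$.

**Part 3: an orthant.** We use the following lemma (Blanchard et al., 2018, display (6.5), after reflection). For every $K\ge1$ there are distributions $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1]\cup\{-1/(4K^2)\}$ with equal moments up to degree $K$, such that $\nu_1$ gives the negative point mass at least $1/2$.

Take $d_0=1$, $\mathcal G=\{1\}$ and $K=\lceil\log n\rceil$, so that $\Delta^2\ge1/(32K^4)$. For large $n$, the choice
$$B=\min\big\{q-2,\ \lfloor(n/\log n)^{d/(2s+2d)}\rfloor\big\}\gtrsim\frac{\min(q,q_n)}{\log n}$$
meets the conditions of Proposition 6. Hence $(\delta^*)^2\gtrsim B/(n\log^3n)\gtrsim\psi_1^2/\log^4n$. With Proposition 5, this proves part 3.

**Part 2: a cone over a code.** Suppose $q\ge n^{d/(2s+2d)+\gamma}$. Let $u=\lfloor\gamma\log n\rfloor$ and $K=\lfloor u/10\rfloor$.

We choose $h_1,\dots,h_{8u}\in\mathbb F_2^u$ so that any $K$ of them are linearly independent, by the Gilbert–Varshamov greedy argument. Each new vector must avoid all sums of fewer than $K$ earlier ones. This is possible because the number of such sums is at most
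$$(8eu/K)^K\le(80e)^{u/10}<2^u.$$
For $x$ uniform on $\mathbb F_2^u$, the codeword $z(x)=\big((-1)^{h_j\cdot x}\big)_{j\le8u}$ then has $K$-wise independent uniform coordinates.

For $z\in\{\pm1\}^{8u}$, define the unit vector
$$\theta(z)=\frac1{\sqrt2}\Big(\frac{z}{\sqrt{8u}},\,1\Big)\in\mathbb R^{d_0},\qquad d_0=8u+1.$$
Let $\nu_0$ be the law of $\theta(z(x))$, and let $\mathcal G$ be its support. Then $|\mathcal G|\le2^u\le n^{\gamma\log2}$. Let $\nu_1$ be the law of $\theta(z)$ for $z$ uniform on the cube. The moments of $\nu_0$ and $\nu_1$ agree up to degree $K$.

By Hoeffding's inequality and a union bound, a uniform $z$ satisfies $\max_x\langle z,z(x)\rangle\le4u$ with probability at least $1-(2/e)^u$. For such $z$, the vector $y=(z/\sqrt{8u},-\frac12)$ has nonpositive inner product with every element of $\mathcal G$. Consequently
$$\operatorname{dist}(\theta(z),\operatorname{cone}\mathcal G)\ge\frac{\langle y,\theta(z)\rangle}{|y|_2}=\frac1{\sqrt{10}},$$
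and $\Delta^2\ge1/20$ for large $n$.

Take $B=\lfloor c\,q_n/\log n\rfloor$. Since $d_0\lesssim\log n$ and $q_n^{1+s/d}=\sqrt{n\log n}$, the second condition of Proposition 6 holds for small $c$. The first and third hold for large $n$. Hence $(\delta^*)^2\gtrsim q_n/n\ge\psi_1^2$. With Proposition 5, this proves part 2. $\square$
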